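# Estimating the background variance in gene perturbation experiments: The price of unknown noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan, Chen and Wong give the genes that are not direct targets of a perturbed transcription factor Gaussian effects with variance $\tau^2$. They analyze an estimator of $\tau^2$ when all genes have comparable noise levels. Without that assumption, the information about $\tau^2$ may lie in a few quiet genes, which must be recognized from few replicates. We ask how much accuracy this costs. We consider $N$ independent genes with $n\ge2$ Gaussian replicates each and unrestricted noise variances. At most $k$ genes are non-null, their data may be arbitrary, and $k$ is known. For fixed $n$ and a fixed confidence level, we find, up to constants, the optimal error of an oracle that knows the noise variances. We also find the smallest worst-case factor lost by an estimator that does not know them.

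For $k=0$, this factor is of order $N^{1/8}$ with two replicates, $N^{1/16}$ with three, $\sqrt{\log N}$ with four, and $1$ with five or more. We determine its order for every $k$. In particular, it is bounded for every $n\geq 2$ once $k\ge\sqrt N$. The upper bounds come from an estimating equation that is exactly unbiased for null genes, whatever their noise levels.

## 1 Introduction

Knocking down a transcription factor (TF) changes the expression of many more genes than the TF regulates directly. Guan, Chen and Wong (2018) account for this by giving the remaining genes Gaussian effects with variance $\tau^2$, and testing for effects that are large against this background. The value of $\tau^2$ sets the cut-off for discoveries and measures the overall influence of the TF. Their iterated empirical Bayes (ITEB) estimator is an unweighted average over the genes that survive a sequence of tests. Its analysis assumes a bounded ratio between the largest and smallest noise variances.

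Noise levels need not be comparable. One of the simulation designs in that paper draws the variances from a $\chi^2_1$ distribution. A small $\tau^2$ is then visible only in the quiet genes, and one would like to give them most of the weight. There are two obstacles:

1. A noisy gene can look quiet by chance, because its variance is estimated from few replicates.
2. A quiet gene can be a direct target, in which case a large weight is harmful.

Here we ask whether $\tau^2$ can nevertheless be estimated as accurately as if the noise levels were known. We allow $k$ of the $N$ genes to have arbitrary data, with $k$ known. The *price* of unknown noise levels is the smallest factor by which an estimator must exceed the oracle's error, at confidence level $0.9$, in the worst case over all parameters. For a fixed number $n$ of Gaussian replicates, we prove that it has the following order.

| Replicates $n$ | $k=0$ | $1\le k\le\sqrt N$ | $k\ge\sqrt N$ |
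|---|---|---|---|
| $2$ | $N^{1/8}$ | $\min\{N^{1/8},(N/k^2)^{1/6}\}$ | $1$ |
| $3$ | $N^{1/16}$ | $\min\{N^{1/16},(N/k^2)^{1/14}\}$ | $1$ |
| $4$ | $\sqrt{\log N}$ | $\sqrt{\log(e+N/k^2)}$ | $1$ |
| $\ge5$ | $1$ | $1$ | $1$ |

The threshold comes from comparing two exponents. A gene whose variance is $R$ times that of the quiet genes carries $R^{-2}$ times their information. It imitates them with probability of order $R^{-n/2}$. When $n>4$, the imitations are rare enough to be paid for by the information. The price falls as $k$ grows because the oracle, too, must then limit its reliance on a few quiet genes.

Our problem is related to estimating a common mean under unknown variances, which goes back to Neyman and Scott (1948). The non-asymptotic theory is developed by Chierichetti et al. (2014), Liang and Yuan (2020), Compton and Valiant (2024), and Han, Shetty and Shkrob (2026). Compton and Valiant show that two coordinates per unit suffice to approach the known-variance rate, up to logarithms and the loss of the best unit. We take from this literature the idea of hiding precise observations among lucky noisy ones. Our target is a variance that is confounded with every nuisance parameter, and we also allow outliers.

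For the variance component itself, Rao, Kaplan and Cochran (1981) and Mathew et al. (2007) study estimators under unequal error variances. Meta-analysis usually treats those variances as known (DerSimonian and Laird, 1986; Rukhin, 2013), or avoids estimated weights (Kulinskaya et al., 2021). Comminges et al. (2021) and Kotekal and Gao (2024) find minimax rates for a null variance that is common to all units. We know of no earlier comparison with the known-variance oracle for $\tau^2$ that holds over all noise configurations.

Section 2 gives the model and the estimator, Section 3 the results, and Section 4 two examples. All proofs are in the appendices.

## 2 Statistical model and estimation procedure

### 2.1 Statistical model

Fix $n\ge2$ and put $m=n-1$. Let $\tau^2\ge0$ and $\sigma_1,\dots,\sigma_N>0$ be arbitrary. The *clean data* are the mutually independent variables
$$
x_i\sim N(0,\tau^2+\sigma_i^2),\qquad \hat\sigma_i^2\sim\sigma_i^2\chi^2_m/m,\qquad i=1,\dots,N .
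$$
In a paired design, $x_i$ is the mean of $n$ differences and $\hat\sigma_i$ is its standard error. An equal-variance two-sample design with group sizes $m_0,m_1$ corresponds to $n=m_0+m_1-1$.

We observe these data after the pairs $(x_i,\hat\sigma_i^2)$ of at most $k$ genes have been replaced by arbitrary points of $\mathbb R\times[0,\infty)$. The replaced genes and their new values may depend on the clean data. We call any such mechanism a *$k$-contamination*. This covers the model of Guan, Chen and Wong with at most $k$ non-null genes, whatever their effect distributions.

For $\tau^2>0$, let $a_i=\tau^2/(\tau^2+\sigma_i^2)$, and let $\varepsilon$ be the unique positive solution of
$$
\sum_{i=1}^N\frac{\varepsilon^2a_i^2}{1+k\varepsilon a_i}=1. \tag{1}
$$
Our benchmark is
$$
\delta_k=\tau^2\min(1,\varepsilon),
$$
with $\delta_k=0$ when $\tau^2=0$. For $k=0$, we have $\tau^2\varepsilon=\{\sum_i(\tau^2+\sigma_i^2)^{-2}\}^{-1/2}$. This is the Cramér–Rao bound with known noise levels, up to a factor $\sqrt2$.

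With $k_+=\max(k,1)$, define
$$
\rho=\begin{cases}
1,&n\ge5,\\
\sqrt{\log(e+N/k_+^2)},&n=4,\\
\max\Big[1,\ \min\big\{N^{(4-n)/16},\,(N/k_+^2)^{(4-n)/(8+2n)}\big\}\Big],&n=2,3 .
\end{cases}
$$

### 2.2 Estimation procedure

Write $y_i=x_i^2$, $S_i=m\hat\sigma_i^2$ and $W_i=y_i+S_i$. For a smooth function $K$ and a candidate value $t$ of $\tau^2$, define
$$
\psi(y,S)=(my-S)K(W)-t\big\{mK(W)+2(my+S)K'(W)+4yS\,K''(W)\big\},\qquad W=y+S. \tag{2}
$$
With $K\equiv1$, this is $m(x^2-\hat\sigma^2-t)$, the moment equation behind ITEB. A decreasing $K$ favors quiet genes, and the derivative terms remove the bias that this causes. For a null gene, the mean of $\psi$ is a positive multiple of $\tau^2-t$, whatever its noise level (Lemma A.1).

The construction uses the $\chi^2$ integration-by-parts identity (Hudson, 1978), in the spirit of Wijsman's (1958) construction of similar tests. We also cap the weight of any one gene, as in bounded-influence regression (Krasker and Welsch, 1982).

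Put $b=\max(k,\rho)$ and $T=\rho b$. For $n=2,3$, also put $q=2-n/2$ and $\kappa=\rho^{4/q}$. For $h\in(0,\infty]$, let $g_h(w)=h/(w+h)$, with $g_\infty=1$, and
$$
\omega_h=\begin{cases}g_h,&n\ge4,\\ g_h+\rho^{-2}g_h^{1-q}g_{\kappa h}^{\,q},&n=2,3.\end{cases}
$$
Let $\psi_{t,h}$ be (2) with $K(w)=\omega_h(w)/(w+t)$, and let $\Psi(t,h)=\sum_i\psi_{t,h}(y_i,S_i)$.

---

**Weighted moment estimation (WME) of $\tau^2$**

Input: the pairs $(x_i,\hat\sigma_i^2)$, the bound $k$, and a constant $\lambda$. We use the convention $\sup\emptyset=0$.

1. Compute $\hat h=\sup\{h>0:\sum_i\omega_h(W_i)^2\le\lambda T^2\}$, which may be infinite.
2. Return $\hat\tau^2=\sup\{t>0:\Psi(t,\max(t,\hat h))\ge\lambda T\}$.

---

Step 1 spreads the weight over enough genes to outvote the non-nulls. Step 2 returns the largest value that the weighted data still exceed by a clear margin.

## 3 Properties of WME

No assumption is needed beyond the model of Section 2.1. All statements hold for every $N\geq1$ and $0\le k\le N$.

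**Theorem 3.1** (Upper bound of the error). *Fix $n\ge2$ and $\eta\in(0,1)$. There is $\lambda_0=\lambda_0(n,\eta)$ such that for each $\lambda\ge\lambda_0$, some $C=C(n,\eta,\lambda)$ has the following property. For all $\tau^2\ge0$, all noise levels and every $k$-contamination, WME satisfies*
$$
P\big\{|\hat\tau^2-\tau^2|\le\min(\tau^2,\,C\rho\,\delta_k)\big\}\ge1-\eta .
$$

The next result shows that knowing the noise levels does not allow an error of smaller order than $\delta_k$, for any configuration of them.

**Theorem 3.2** (Lower bound with known noise levels). *Fix the noise levels and $\tau^2>0$, and let $\delta_k$ be the corresponding benchmark. Let $\tilde\tau^2$ be any estimator, possibly depending on these parameters. For one of the two background variances $\tau_*^2\in\{\tau^2,\tau^2+\delta_k/10\}$ and some $k$-contamination,*
$$
P\{|\tilde\tau^2-\tau_*^2|\ge\delta_k/20\}\ge3/8 .
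$$
*The benchmark at $\tau_*^2$ is at most $1.1\,\delta_k$.*

**Theorem 3.3** (Lower bound with unknown noise levels). *There is $c=c(n)>0$ with the following property. For every estimator $\tilde\tau^2$ that does not depend on the noise levels, there are $\tau^2>0$, noise levels and a $k$-contamination such that*
$$
P\{|\tilde\tau^2-\tau^2|\ge c\rho\,\delta_k\}\ge1/4 .
$$
*When $\rho$ exceeds a constant depending only on $n$, no gene needs to be replaced.*

**Corollary 3.4** (Price of unknown noise levels). *Let $\Pi$ be the infimum of the numbers $R$ for which some estimator satisfies $P\{|\tilde\tau^2-\tau^2|\le R\delta_k\}\ge0.9$ for all parameters and all $k$-contaminations. Up to constants depending only on $n$, $\Pi$ is of order $1$ if the noise levels are known, and of order $\rho$ if they are not.*

Only the oracle's upper bound needs a further argument. The oracle can discard the $\hat\sigma_i^2$, simulate new ones from $\sigma_i^2\chi_4^2/4$, and apply Theorem 3.1 with $n=5$.

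**Remark 3.5.** For large $\rho$, the proof of Theorem 3.3 draws the variances independently from one fixed distribution. The loss therefore persists even if that distribution is known exactly. Shrinking the variance estimates toward a prior cannot remove it.

## 4 Examples

We take $n\ge5$. This is met by five pairs, or by three samples in each of two groups.

**Comparable noise levels.** Suppose $1\le\sigma_i^2\le C_0$. Then (1) gives $\tau^2\varepsilon\asymp(\tau^2+1)(N^{-1/2}+k/N)$, and WME has an error of at most this order. The guarantee proved for ITEB in this setting is an error $o(\tau^2+1)$ when $k/N\to0$, under $m\geq5$ and a condition on the non-null effects. ITEB, on the other hand, does not need to know $k$.

**Noise levels near zero.** Suppose $\sigma_i=i/N$. The proportion of variances below $s$ is then about $\sqrt s$, as for a $\chi_1^2$ distribution near zero. For $1/N\le\tau\le1$, both $\sum a_i$ and $\sum a_i^2$ are of order $N\tau$, so
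$$
\varepsilon\asymp(N\tau)^{-1/2}+\frac{k}{N\tau}.
$$
The relative error of WME is small once $\tau^2\gg(k+1)^2/N^2$. Even for $k=0$, the unweighted average of $x_i^2-\hat\sigma_i^2$ has standard deviation of order $N^{-1/2}$. It needs $\tau^2\gg N^{-1/2}$, where WME needs only $\tau^2\gg N^{-2}$.

## 5 Discussion

We have shown that five replicates allow the background variance to be estimated as if the noise levels were known, up to a constant. With fewer replicates, we have found the order of the unavoidable worst-case loss and its dependence on the permitted number of direct targets.

The results have some limits. WME takes $k$ as an input, and we have neither optimized $\lambda$ nor tested the method on data. It is not an upper confidence bound for $\tau^2$, so we make no claim about the false discovery rate of tests that use it.

Finally, for $k>0$ the optimality of $\delta_k$ in Theorem 3.2 refers to arbitrary non-null data. If non-null genes retain their Gaussian noise, Theorem 3.1 still holds, and so does Theorem 3.3 for large $\rho$. However, an oracle may then improve on $\delta_k$. With equal variances, the Gaussian structure is known to save a logarithmic factor (Kotekal and Gao, 2024).

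## Appendix A. Proofs of Theorems 3.1, 3.2 and 3.3

Write $\theta=\tau^2$, $\hat\theta=\hat\tau^2$ and $v_i=\theta+\sigma_i^2$. A superscript $\circ$ denotes a quantity computed from the clean data. Constants $c,C$ depend only on $n$, and $C_\eta$ only on $n$ and $\eta$. They may change from line to line.

We use three elementary facts.

- We have $1\le\rho\le b$ and $\max(1,k)\le T\le b^2$.
- We have $g_h\le\omega_h\le2$. The value $\omega_h(w)$ is a non-increasing function of $w/h$, and $\omega_h(sw)\ge\omega_h(w)/s$ for $s\ge1$.
- For $n=2,3$,
$$
\kappa^q=\rho^4,\qquad(\kappa/\rho)^2=\rho^{(8+2n)/(4-n)}=\max(1,N/b^2). \tag{3}
$$
To check the last equality, note that $b=\rho=N^{(4-n)/16}$ if $k\le N^{(4-n)/16}$, and $b=k$ otherwise.

Define
$$
V(h)=\sum_iE\,\omega_h(W_i^\circ)^2,\qquad U(h)=\sum_i\omega_h(v_i)g_h(v_i),\qquad Z(t,h)=\Psi^\circ(t,h)-E\Psi^\circ(t,h).
$$
The following lemmas are proved in Appendix B.

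**Lemma A.1.** *For $t>0$ and $h\in(0,\infty]$, we have $E\Psi^\circ(t,h)=(\theta-t)M(t,h)$, where*
$$
M(t,h)\ge c\sum_i\frac{\omega_h(v_i)}{v_i+t}.
$$

**Lemma A.2.** *We have $|\psi_{t,h}|\le C$ everywhere. For every $H\in(0,\infty]$,*
$$
E\sup_{t>0,\ 0<h\le H}|Z(t,h)|\le C\sqrt{V(H)} .
$$

**Lemma A.3.** *There is $C_1=C_1(n)$ such that $V(h)\le C_1\rho^2\{U(h)+b^2\}$ for every finite $h>0$ with $h\ge\theta/2$.*

### Proof of Theorem 3.1

**Step 1: a good event.** The function $V$ is continuous and increasing on $(0,\infty]$, with $V(0+)=0$. Let $H(x)$ be the largest $h\in(0,\infty]$ with $V(h)\le xT^2$. Equality holds whenever $H(x)<\infty$.

The sum $\sum_i\omega_h(W_i^\circ)^2$ has mean $V(h)$ and variance at most $4V(h)$. Contamination changes it by at most $4k\le4T^2$. Apply Chebyshev's inequality at $H(\lambda/2)$, and at $H(2\lambda)$ if this is finite. For large $\lambda$, with probability at least $1-\eta/3$,
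$$
H(\lambda/2)\le\hat h\le H(2\lambda). \tag{4}
$$

By Lemma A.2 and Markov's inequality, the supremum of $|Z|$ over $h\le H(4^j)$ exceeds $L2^{3j/2}T$ with probability at most $C2^{-j/2}/L$. Sum over $j\ge0$ and take $L$ large. With probability at least $1-\eta/3$,
$$
|Z(t,h)|\le C_\eta T\{1+V(h)/T^2\}^{3/4}\qquad\text{for all }t,h. \tag{5}
$$

If $\theta>0$, apply Lemmas A.2 and A.3 at $2\theta$, and use $U(2\theta)\le4U(\theta)$. With probability at least $1-\eta/3$,
$$
|Z(t,h)|\le C_\eta\{\rho\sqrt{U(\theta)}+T\}\qquad\text{for all }t\text{ and all }h\le2\theta. \tag{6}
$$

We work on the event that (4)–(6) hold. Put $h_t=\max(t,\hat h)$ and write
$$
\Psi(t,h_t)=(\theta-t)M(t,h_t)+R(t).
$$
Contamination changes $\Psi$ by at most $Ck\le CT$, so $|R(t)|\le|Z(t,h_t)|+CT$. If $h_t=\hat h$, then (4) and (5) give $|R(t)|\le C_\eta\lambda^{3/4}T\le\lambda T/2$ for large $\lambda$. Using (6) when $h_t=t$, we obtain
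$$
|R(t)|\le C_\eta\rho\sqrt{U(\theta)}+\lambda T/2\qquad\text{for }0<t\le2\theta. \tag{7}
$$

**Step 2: $\hat\theta\le2\theta$.** Let $t>2\theta$. If $h_t=\hat h$, then $\Psi(t,h_t)\le R(t)\le\lambda T/2$.

Otherwise $h_t=t$, and Lemma A.1 gives $(t-\theta)M(t,t)\ge cU(t)$. Put $x=V(t)/T^2$. Lemma A.3 gives $U(t)\ge b^2(x/C_1-1)$. Since $U\ge0$ and $b^2\ge T$, it follows that $U(t)\ge T(x/C_1-1)$. By (5),
$$
\Psi(t,t)\le T\sup_{x\ge0}\big\{C_\eta(1+x)^{3/4}-c(x/C_1-1)\big\}\le\lambda T/2
$$
for large $\lambda$.

Hence $0\le\hat\theta\le2\theta$, that is, $|\hat\theta-\theta|\le\theta$. This settles the case $\theta=0$. Now let $\theta>0$ and $d=C_*\rho\varepsilon$, where $C_*\ge1$ is chosen below. If $d>1/2$, the theorem already holds with $C=2C_*$. We therefore assume $d\le1/2$, which implies $\rho\varepsilon\le1$.

**Step 3: the slope near $\theta$.** For $t\in[\theta/2,2\theta]$, Lemma A.1 gives $\theta M(t,h_t)\ge cD(t)$, where
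$$
D(t)=\sum_i\omega_{h_t}(v_i)g_\theta(v_i).
$$
We claim that
$$
D(t)\ge\frac{1}{4\varepsilon}\max\{\sqrt{U(\theta)},\,b\}. \tag{8}
$$

Since $h_t\ge\theta/2$, we have $D(t)\ge U(\theta)/2$. Also $g_\theta(v_i)\ge a_i/2$, so (1) gives $U(\theta)\ge\sum a_i^2/4\ge1/(4\varepsilon^2)$. These two inequalities prove the first bound in (8). For the second we distinguish two cases.

1. Suppose $h_t\ge b\varepsilon\theta$. Then $\omega_{h_t}(v_i)\ge b\varepsilon a_i/(1+b\varepsilon a_i)$. Since $b\le k+\rho$ and $\rho\varepsilon\le1$, we have $1+b\varepsilon a_i\le2(1+k\varepsilon a_i)$. Equation (1) now gives $D(t)\ge b/(4\varepsilon)$.

2. Suppose $h_t<b\varepsilon\theta$. By (4), $H(\lambda/2)\le h_t<\infty$, so $V(h_t)\ge\lambda T^2/2$. For $\lambda\ge4C_1$, Lemma A.3 gives $U(h_t)\ge b^2$. Since $h_t\ge\theta/2$, we have $g_\theta\ge\theta g_{h_t}/(2h_t)$. Hence $D(t)\ge\theta U(h_t)/(2h_t)\ge b/(2\varepsilon)$.

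**Step 4: conclusion.** Let $t\in[\theta/2,2\theta]$ with $|t-\theta|\ge d\theta$. By (7) and (8),
$$
|t-\theta|M(t,h_t)\ge cC_*\max\{\rho\sqrt{U(\theta)},\,T\}\ge|R(t)|+\lambda T,
$$
provided $C_*=C_*(n,\eta,\lambda)$ is large enough. Thus $\Psi(t,h_t)\ge\lambda T$ at $t=(1-d)\theta$, while $\Psi(t,h_t)<0$ on $[(1+d)\theta,2\theta]$. Together with Step 2, this gives $|\hat\theta-\theta|\le d\theta$. ∎

### Proof of Theorem 3.2

We use the two-point argument for contamination models (see Chen, Gao and Ren, 2016), spending the contamination on the quietest genes.

Let $\bar\varepsilon=\min(1,\varepsilon)$, $\theta'=\theta+\delta_k/10$ and $r_i=\bar\varepsilon a_i/10$. Passing from $\theta$ to $\theta'$ multiplies $v_i$ by $1+r_i$. Let $\mathcal J=\{i:k\bar\varepsilon a_i>1\}$, which is empty if $k=0$. The left side of (1) is at most $1$ at $\bar\varepsilon$. Therefore
$$
\sum_{i\in\mathcal J}r_i\le k/5,\qquad\sum_{i\notin\mathcal J}r_i^2\le1/50 .
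$$
The Kullback–Leibler divergence of $N(0,v_i(1+r_i))$ from $N(0,v_i)$ is $\{r_i-\log(1+r_i)\}/2\le r_i^2/4$. By Pinsker's inequality, their total variation distance is at most $r_i$.

Under $\theta$, replace nothing. Under $\theta'$, independently for each $i\in\mathcal J$, draw $\tilde x_i\sim N(0,v_i)$ maximally coupled with $x_i$. If at most $k$ of these pairs differ, substitute the $\tilde x_i$ for the $x_i$. By Markov's inequality, the substitution fails with probability at most $1/5$.

The genes outside $\mathcal J$ contribute a divergence of at most $1/200$. The $\hat\sigma_i^2$ have the same law under both hypotheses. Hence the two laws of the observed data are within total variation distance $1/5+1/20=1/4$, and Le Cam's two-point bound gives the probability $3/8$.

Finally, each $a_i$ increases with $\theta$, so $\varepsilon$ decreases with $\theta$. Since $\theta'\le1.1\,\theta$, the last assertion follows. ∎

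### Proof of Theorem 3.3

If $\rho\le\rho_0$, for a constant $\rho_0=\rho_0(n)$, the result follows from Theorem 3.2. Assume $\rho>\rho_0$, with $\rho_0$ large, and use clean data.

**Reduction.** Draw the $\sigma_i^2$ independently from a finitely supported distribution $G$ on $[8,\infty)$, and let $\theta\in[1,2]$. We may give the estimator more data: for each gene, a vector $z=(x,z')\in\mathbb R^n$ with $z'\sim N(0,\sigma^2I_m)$ and $S=|z'|^2$.

Let $f_s$ be the density of $z$ when $\sigma^2=s$, and let a dot denote $\partial/\partial\theta$. With $v=\theta+s\in[s,5s/4]$, we have $\dot f_s=f_s\,(x^2/v-1)/(2v)$. Hence
$$
f_s(z)\ge cs^{-n/2}e^{-|z|^2/(2s)},\qquad|\dot f_s(z)|\le Cs^{-n/2-1}e^{-|z|^2/(3s)}. \tag{9}
$$
Let $p_\theta=\int f_s\,dG(s)$ and $I(\theta)=\int\dot p_\theta^2/p_\theta$. We will choose $G$ and $\Delta_0\le1$ so that:

- **(a)** $NI(\theta)\le C/\Delta_0^2$ for all $\theta\in[1,2]$.
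- **(b)** With probability at least $7/8$ over the variances, $\varepsilon\le C\Delta_0/\rho$ at $\theta=1$, and hence at every $\theta\ge1$.

These properties suffice. Put $\Delta=c\Delta_0$ with $c$ small. We have
$$
\|\sqrt{p_{1+\Delta}}-\sqrt{p_1}\|_2\le\tfrac12\Delta\sup_\theta\sqrt{I(\theta)}.
$$
Squared Hellinger distance is subadditive over products, so (a) puts the two $N$-fold products within total variation distance $1/4$. For one $\theta\in\{1,1+\Delta\}$, the error is therefore at least $\Delta/2$ with probability at least $3/8$, averaged over the variances. Consequently, some configuration satisfying the inequality in (b) has error at least $\Delta/2$ with probability at least $1/4$. For that configuration, $\delta_k\le2\varepsilon\le C\Delta/\rho$, as required.

**The cases $n=2,3$.** Let $\Delta_0=\rho/b$ and $\pi=b^2/N$. By (3), $\pi=(\rho/\kappa)^2\le1/2$. Let $G$ put mass $\pi$ at $8$ and mass $1-\pi$ at $8\kappa$.

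Since $p_\theta\ge f_{8\kappa}/2$, (9) gives
$$
I(\theta)\le4\pi^2\int\frac{\dot f_8^2}{f_{8\kappa}}+4\int\frac{\dot f_{8\kappa}^2}{f_{8\kappa}}\le C(\pi^2\kappa^{n/2}+\kappa^{-2}).
$$
By (3), $\pi^2\kappa^{n/2}=\kappa^{-2}$ and $N\kappa^{-2}=b^2/\rho^2$. This proves (a).

The number of genes with variance $8$ is binomial with mean $b^2\ge\rho_0^2$. It is at least $b^2/2$ with probability at least $7/8$. These genes have $a_i=1/9$ at $\theta=1$. Since $k\le b$, the left side of (1) at $L/b$ is then at least $L^2/\{162(1+L)\}$. Thus $\varepsilon\le163/b$, which proves (b).

**The case $n=4$.** Let $\Delta_0=1/(k_+\rho)$, and let $J$ be the largest integer with $k_+^24^J\le N$. Then $J\asymp\rho^2$. For $j=0,\dots,J$, put $s_j=8\cdot2^j$ and $L_j=J-j+1$. Let $G$ give $s_j$ a mass proportional to $L_j4^j$. This mass is of order $L_j4^{j-J}$. By (9),
$$
p_\theta(z)\ge c4^{-J}\sum_jL_je^{-|z|^2/(2s_j)},\qquad|\dot p_\theta(z)|\le C4^{-J}\sum_jL_j2^{-j}e^{-|z|^2/(3s_j)} .
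$$

For $0\le\ell\le J$, consider the shell $s_{\ell-1}<|z|^2\le s_\ell$, with $s_{-1}=0$. The terms $j\ge\ell$ give $p_\theta\ge c4^{-J}L_\ell^2$ there. Also
$$
|\dot p_\theta|\le C4^{-J}L_\ell2^{-\ell}\Big\{2+\sum_{r\ge1}(1+r)2^re^{-2^{r-1}/3}\Big\}\le C4^{-J}L_\ell2^{-\ell},
$$
where $r$ indexes the terms $j=\ell-r$. The shell has volume at most $C4^\ell$, so it contributes at most $C4^{-J}$ to $I(\theta)$.

On $|z|^2>s_J$, the same summation gives $|\dot p_\theta|\le C8^{-J}e^{-|z|^2/(3s_J)}$, while $p_\theta\ge c4^{-J}e^{-|z|^2/(2s_J)}$. This region also contributes at most $C4^{-J}$. Thus $NI(\theta)\le CN(J+2)4^{-J}\le Ck_+^2\rho^2$, which proves (a).

At $\theta=1$, the sum $\sum_ia_i^2$ has mean at least $cN4^{-J}\sum_jL_j\ge ck_+^2J^2$. Its variance is at most its mean. So it exceeds half its mean with probability at least $7/8$. On that event, the left side of (1) at $L/(k_+J)$ is at least $cL^2/(1+L)$. Hence $\varepsilon\le C/(k_+J)\le C\Delta_0/\rho$, which proves (b). ∎

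## Appendix B. Proofs of Lemmas A.1, A.2 and A.3

We drop the gene index where possible. Expectations refer to clean data, so $y=v\xi$ and $S=\sigma^2\zeta$ with independent $\xi\sim\chi_1^2$ and $\zeta\sim\chi_m^2$.

### Proof of Lemma A.1

Let $X\sim s\chi_\nu^2$, and let $F$ be smooth on $[0,\infty)$ with $F,F'$ of polynomial growth. Integration by parts gives
$$
E[XF(X)]=s\,E[\nu F(X)+2XF'(X)].
$$
Put $\mu=E[ySK(W)]/(v\sigma^2)$. Apply the identity in $y$ with $F=SK$, and then in $S$ with $F=yK$:
$$
\sigma^2\mu=E[SK+2ySK'],\qquad v\mu=E[myK+2ySK'] .
$$
Subtracting gives $E[(my-S)K]=\theta\mu$. Next, apply the identity in $y$ to the second equation, with $F=mK+2SK'$:
$$
\mu=E[mK+2(my+S)K'+4ySK''] .
$$
Therefore $E\psi=(\theta-t)\mu$.

Our $K$ is decreasing and satisfies $K(sw)\ge K(w)/s^2$ for $s\ge1$. Since $W\le v\max(1,\xi+\zeta)$,
$$
\mu=E[\xi\zeta K(W)]\ge K(v)\,E\big[\xi\zeta\max(1,\xi+\zeta)^{-2}\big]=cK(v).
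$$
Summing over genes completes the proof. ∎

### Proof of Lemma A.2

The weight $\omega_h$ has at most two summands, and (2) is linear in $K$. We treat one summand, $\tilde\omega_h$, and its contribution $\tilde\psi_{t,h}$.

The corresponding $K$ is a constant times $\prod_r(w+c_r)^{-p_r}$, where $c_r$ ranges over $t,h,\kappa h$. The exponents $p_r\in\{0,\tfrac12,1\}$ depend only on $n$ and on the summand. Factors with $c_r=\infty$ are omitted. Put $B=y/W$, with $B=0$ if $W=0$, and
$$
u=\frac W{W+t},\qquad u_r=\frac W{W+c_r},\qquad Q_1=\sum_rp_ru_r,\qquad Q_2=Q_1^2+\sum_rp_ru_r^2 .
$$
Then $WK'=-Q_1K$ and $W^2K''=Q_2K$. Substitution in (2) gives
$$
\tilde\psi_{t,h}=\tilde\omega_h(W)\Big[(nB-1)u-(1-u)\big\{m-2(1+(m-1)B)Q_1+4B(1-B)Q_2\big\}\Big].
$$
This is bounded by a constant depending only on $n$.

For $h\le H$, the ratio $\tilde\omega_h/\tilde\omega_H$ is non-increasing in $W$ and takes values in $[0,1]$, because the same is true of $g_h/g_H$. Thus $\tilde\psi_{t,h}$ is a linear combination, with coefficients depending only on $n$, of boundedly many terms
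$$
\tilde\omega_H(W)\,B^j\,F_{t,h}(W),\qquad j\in\{0,1,2\}.
$$
Each $F_{t,h}$ is a product of at most four monotone functions with values in $[0,1]$. So $|F_{t,h}|\le1$, and its total variation is at most $4$.

By symmetrization, it suffices to bound the corresponding sums with independent random signs $e_i$. Condition on the data, order the genes by $W_i$, and put $\beta_i=\tilde\omega_H(W_i)B_i^j$. Summation by parts gives
$$
\sup_{t,\,h\le H}\Big|\sum_ie_i\beta_iF_{t,h}(W_i)\Big|\le5\max_{l\le N}\Big|\sum_{i\le l}e_i\beta_i\Big| .
$$
By Doob's inequality, the right side has conditional mean at most $10(\sum_i\beta_i^2)^{1/2}$. By Jensen's inequality, its mean is at most $10\sqrt{V(H)}$. ∎

### Proof of Lemma A.3

It suffices to prove, for each gene, that
$$
E\,\omega_h(W)^2\le C\rho^2\{\omega_h(v)g_h(v)+b^2/N\}. \tag{10}
$$
Put $\alpha=h/v$. If $\alpha\ge1/4$, the left side is at most $4$ and $\omega_h(v)g_h(v)\ge1/25$, so (10) holds.

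Suppose $\alpha<1/4$. Then $v>4h\ge2\theta$, so $\sigma^2\ge v/2$ and $W\ge v(\xi+\zeta)/2$. Since $\xi+\zeta\sim\chi_n^2$,
$$
E\,\omega_h(W)^2\le C\alpha^{n/2}\int_0^\infty\omega_1(r)^2\,r^{n/2-1}e^{-\alpha r/2}\,dr. \tag{11}
$$
Also $\omega_h(v)g_h(v)\ge\alpha^2/2$.

**The case $n\ge5$.** Since $\omega_1(r)\le1/r$ and $n/2>2$, the right side of (11) is at most $C\alpha^2$. This proves (10).

**The case $n=4$.** The right side of (11) is at most $C\alpha^2\log(e/\alpha)$. Put $\alpha_0=\min(1,b/\sqrt N)$. Since $b\ge k_+$, we have $\log(e/\alpha_0)\le2\rho^2$. The function $\alpha^2\log(e/\alpha)$ increases on $(0,1]$, so
$$
\alpha^2\log(e/\alpha)\le\max(\alpha,\alpha_0)^2\log(e/\alpha_0)\le2\rho^2(\alpha^2+b^2/N).
$$
This proves (10).

**The cases $n=2,3$.** The integral in (11) is bounded. Indeed, $\int g_1(r)^2r^{n/2-1}dr<\infty$. Since $n/2-1=1-q$, the square of the second summand of $\omega_1$ contributes at most
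$$
\rho^{-4}\int_0^\infty r^{q-1}(1+r/\kappa)^{-2q}\,dr=C\rho^{-4}\kappa^q=C .
$$
Hence $E\,\omega_h(W)^2\le C\alpha^{n/2}$.

If $\alpha\le1/\kappa$, then (3) gives
$$
\alpha^{n/2}\le\kappa^{q-2}=\rho^2(\rho/\kappa)^2\le\rho^2b^2/N .
$$
If $\alpha>1/\kappa$, then $g_{\kappa h}(v)\ge1/2$, and so
$$
\omega_h(v)g_h(v)\ge c\rho^{-2}g_h(v)^{2-q}\ge c\rho^{-2}\alpha^{n/2}.
$$
In both cases (10) follows. ∎
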